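\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{problem}[theorem]{Problem}
\newcommand{\EX}{\mathbf{E}}
\newcommand{\est}{\mathrm{est}}
\newcommand{\nnz}{\mathrm{nnz}}
\newcommand{\sgn}{\mathrm{sgn}}

\title{One Inequality for Hashes and Wedges:\\
A Simpler Proof of the WHIMP Theorem}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Recommendation systems need to list the similar pairs among a huge number of
vectors, without moving much data between machines. The WHIMP algorithm of
Sharma, Seshadhri and Goel does this by sampling wedges and filtering them with
SimHash. Their main theorem bounds its recall, precision, computation and
communication. Its proof combines three tail bounds, one of them applied to a
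sum over many pairs, conditionally on the success of the hashes.

We give a shorter proof. Each pair of vectors has two counters, and a single
inequality, proved here in a few lines, puts the square root of every counter
close to the square root of its mean. All four guarantees follow
deterministically from this one event. The proof uses no conditioning, no
independence between hashing and sampling, and no separate concentration
argument for the size of the output.
\end{abstract}

\section{Introduction}\label{sec:intro}

Two accounts in a social network are considered similar when their sets of
followers overlap, and the usual measure of overlap is the cosine. On a network
with billions of edges, the similar pairs have to be found by a cluster, where
communication is the scarce resource. Sharma, Seshadhri and Goel~\cite{SSG}
designed WHIMP for this setting. Its communication is governed by the input and
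the similar pairs, although the dissimilar pairs are far more numerous. This
paper gives a simpler proof of their theorem, for the same algorithm and the
same parameters.

\subsection{Problem Statement}

Cosine similarities are dot products of normalized vectors, so the task can be
phrased in terms of a matrix product.

\begin{problem}
Let $A$ and $B$ be non-negative matrices whose columns have Euclidean norm at
most $1$, and let $0<\tau\le 1$. List all positions at which $A^TB$ is at least
$\tau$, and no position at which it is below $\tau/4$.
\end{problem}

\subsection{Challenges}

WHIMP draws random candidate pairs, and emits a candidate when a hash-based
estimate of its dot product is large. An analysis has to exclude three failures:
an estimate is wrong, a similar pair is never drawn, or too many candidates are
emitted. The last one looks different from the others. It involves all pairs at
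once, and it depends on both sources of randomness.

\subsection{Previous approaches}

\textbf{The original proof:} Lemmas 5.1 and 5.2 of~\cite{SSG} give each failure
its own argument. Hoeffding's inequality controls the estimates. The proof then
conditions on their accuracy, and uses the independence of hashes and samples to
compute the conditional mean of a sum over all pairs that could pass the filter.
An upper Chernoff bound is applied to that sum, with a correction for the case
of a small mean, and the conditioning is removed. A lower Chernoff bound and a
further union bound give recall. The remaining cost calculation is omitted. We
know of no other proof of the theorem. The later work of Rashtchian, Sharma and
Woodruff~\cite{RSW} analyzes a different algorithm.

\textbf{Ideas that we use:} Wedge sampling and the formula for its mean are due
to Cohen and Lewis~\cite{CL}. SimHash is due to Charikar~\cite{Ch}, and rests on
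the hyperplane calculation of Goemans and Williamson~\cite{GW}. Both
calculations also appear in~\cite{SSG}, as does the passage from angles to
cosines. Two-sided bounds on the number of samples of a single pair were used
for samplers without a filter by Zadeh and Goel~\cite[Theorem~1]{ZG} and by
Ballard et al.~\cite[Lemma~3]{BKPS}. Tail bounds on the square-root scale go
back to Okamoto~\cite{Ok}, and Lorenzen and Pham~\cite[Theorem~1]{LP} use a
similar calculation to compare two wedge counts.

\subsection{Results}

\textbf{One argument in place of three:} We show that the third failure needs
no argument of its own. The event that gives recall and precision also bounds
the output, pair by pair. This removes the entire conditional part of the
original proof. On the square-root scale, hashes and wedges are moreover covered
by the same inequality with the same deviation, whatever their means.

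\textbf{A complete proof:} We prove the tail bound, deal with the rounding of
the sample sizes, and carry out the cost calculation. The only result we quote
is the alias method for sampling from a discrete distribution.

\section{Problem Formulation}\label{sec:prelims}

The matrix $A$ is $d\times m$ and $B$ is $d\times n$, where $m\le n$ and
$n\ge2$. Non-negativity and bounded column norms are the setting
of~\cite[\S1.1]{SSG}. We index the columns of $A$ by $a$, the columns of $B$ by
$b$, and rows by $r$, and write $A_{*,a}$ for a column and $A_{r,*}$ for a row.
Zero columns are never sampled and have zero dot products, so we ignore them.
Logarithms are natural. Put
\[
 P=A^TB,\qquad N=\nnz(A)+\nnz(B),\qquad w_r=\|A_{r,*}\|_1\|B_{r,*}\|_1,
\]
where $\nnz$ counts non-zero entries. For a set $T$ of pairs, let
$P(T)=\sum_{(a,b)\in T}P_{a,b}$. Let $H_x=\{(a,b):P_{a,b}\ge x\}$, and let
$[P]_{\ge x}$ be $P$ with the entries outside $H_x$ set to zero. Matrix norms
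are entrywise, so $\|[P]_{\ge x}\|_1=P(H_x)$. All processors can evaluate the
same independent standard Gaussians $g(r,i)$.

\textbf{The computational model:} There is a processor for each row index and
for each column. Every non-zero entry gives an edge between its row and its
column, and processors without edges are idle. An elementary operation on
numbers, such as evaluating $g$ or drawing a uniform random number, has unit
cost. So does sending a number. A sketch of $\ell$ bits costs $\ell$ to send
out, once. Each delivery of it along an edge, and each Hamming comparison of two
sketches, is then a unit operation. This charge for sketches is implicit
in~\cite{SSG}. In \S\ref{sec:implement} we show that the bounds stated there
require it, and we give the bounds for any other charge.

We use the alias method~\cite{Wa,Vo}: given $k$ positive weights, one can build
in $O(k)$ operations a table from which each independent sample, proportional to
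the weights, takes $O(1)$ operations.

\section{High Level Description}

The fate of a pair is decided by two counters. The number of bits in which its
sketches differ decides whether it passes the filter. The number of times it is
drawn decides how often it is then emitted. Suppose that every counter is close
to its mean. By the first counter, only pairs in $H_{\tau/4}$ pass. For those
pairs the second counter has a large mean $\mu$, and so lies strictly between
$0$ and $4\mu$. The lower bound gives recall, and the upper bound gives the
communication cost.

\section{The significance of the main theorem}

The following is Theorem 4.1 of~\cite{SSG}, with an explicit constant.

\begin{theorem}\label{thm:main}
Fix a constant $c\ge4000$. Run WHIMP with
$\ell=\lceil c\tau^{-2}\log n\rceil$, $s=c\tau^{-1}\log n$ and $\sigma=\tau/2$,
and let $S$ be the set of pairs that it emits. Except with probability at most
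$1/n^2$, all of the following hold.
\begin{itemize}
\item Recall: $H_\tau\subseteq S$.
\item Precision: $S\subseteq H_{\tau/4}$.
\item Computation:
  $O\bigl(\tau^{-1}\|A^TB\|_1\log n+\tau^{-2}N\log n\bigr)$ in total.
\item Communication:
  $O\bigl(\tau^{-1}\|[A^TB]_{\ge\tau/4}\|_1\log n+N+\tau^{-2}(m+n)\log n\bigr)$
  in total.
\end{itemize}
\end{theorem}

Thus the small entries of $A^TB$ are paid for in local computation only. Without
the filter, they would be paid for in communication as well.

\section{The WHIMP algorithm}\label{sec:whimp}

We recall the three rounds of the algorithm. The number of iterations in Round 3
is given in~\cite{SSG} as $sw_r$, which we round up to an integer.

\begin{center}
\fbox{\begin{minipage}{0.93\textwidth}
\textbf{Round 1.} Processor $a$ collects its column and computes its norm and
its sketch
\[
 h_a[i]=\sgn\Bigl(\sum_r g(r,i)A_{r,a}\Bigr),\qquad i=1,\dots,\ell .
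\]
Processor $b$ does likewise for $B$, with the same $g$.

\smallskip
\textbf{Round 2.} Processor $r$ collects $A_{r,*}$ and $B_{r,*}$, computes
$w_r$, and builds an alias table for the non-zero entries of each of the two
rows.

\smallskip
\textbf{Round 3.} Processor $r$ collects the norms and sketches of its
neighbors. It then runs $\lceil sw_r\rceil$ iterations of the following steps,
each with fresh randomness.
\begin{enumerate}
\item Draw $a$ and $b$ independently from the two tables, so that $(a,b)$ has
probability $A_{r,a}B_{r,b}/w_r$.
\item Find the Hamming distance $\Delta_{a,b}$ of $h_a$ and $h_b$, and set
$\est_{a,b}=\|A_{*,a}\|_2\|B_{*,b}\|_2\cos(\pi\Delta_{a,b}/\ell)$.
\item Emit $((a,b),\est_{a,b})$ if $\est_{a,b}\ge\sigma$.
\end{enumerate}
\end{minipage}}
\end{center}

Note that $\Delta_{a,b}$ and $\est_{a,b}$ are defined for every pair, drawn or
not. Our only tail bound is the following form of Chernoff's inequality.

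\begin{lemma}\label{lem:root}
If $X$ is a sum of independent indicators and $t>0$, then
$\Pr\bigl[\,|\sqrt X-\sqrt{\EX X}|>t\,\bigr]\le2e^{-t^2}$.
\end{lemma}

\begin{proof}
Let the indicators have means $p_i$, and let $u=\sqrt{\EX X}$. We may assume
$u>0$. Given $v>0$, put $z=v/u$. By Markov's inequality and $y\le e^{y-1}$,
\[
 \Pr\bigl[z^X\ge z^{v^2}\bigr]
 \le (1/z)^{v^2}\prod_i\bigl(1+p_i(z-1)\bigr)
 \le e^{v^2(1/z-1)+u^2(z-1)}=e^{-(u-v)^2}.
\]
Taking $v=u+t$ bounds the upper tail. Taking $v=u-t$ bounds the lower tail,
which is empty unless $u>t$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Let $X_{a,b}$ be the number of iterations that draw $(a,b)$. The \emph{counters}
are the variables $\Delta_{a,b}$ and $X_{a,b}$. Each is a sum of independent
indicators, one per sketch bit or one per iteration. Put $t=\sqrt{6\log n}$. By
Lemma~\ref{lem:root} and a union bound, except with probability at most
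$4mn\cdot n^{-6}\le n^{-2}$,
\begin{equation}\label{eq:event}
 |\sqrt Y-\sqrt{\EX Y}|\le t\qquad\text{for every counter }Y.
\end{equation}
We show that every run satisfying \eqref{eq:event} has the four properties.

\medskip
\textbf{Hashes:} Let $\theta$ be the angle between $A_{*,a}$ and $B_{*,b}$. If
$\theta>0$, the projection of a Gaussian vector on their plane has a uniform
direction, and the two signs differ on two arcs of length $\theta$. If
$\theta=0$, they never differ. Hence $\pi\EX\Delta_{a,b}/\ell=\theta$. Both
$\Delta_{a,b}$ and its mean are at most $\ell$, so \eqref{eq:event} gives
$|\Delta_{a,b}-\EX\Delta_{a,b}|\le2t\sqrt\ell$. The cosine is $1$-Lipschitz and
the norms are at most $1$, so
\begin{equation}\label{eq:est}
 |\est_{a,b}-P_{a,b}|\le 2\pi t/\sqrt\ell\le2\pi\tau\sqrt{6/c}\le\tau/4 .
\end{equation}
Therefore every pair in $H_\tau$ passes the test $\est_{a,b}\ge\tau/2$, and only
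pairs in $H_{\tau/4}$ pass it. This proves precision.

\medskip
\textbf{Wedges:} Let $T$ be a set of pairs. An iteration at $r$ lands in $T$
with probability $\sum_{(a,b)\in T}A_{r,a}B_{r,b}/w_r$. Multiplying by $sw_r$
and summing over $r$ gives $sP(T)$. Rounding up adds less than one iteration to
each of the at most $N$ rows with $w_r>0$, so
\begin{equation}\label{eq:mean}
 sP(T)\le\sum_{(a,b)\in T}\EX X_{a,b}\le sP(T)+N .
\end{equation}
In particular, each $(a,b)\in H_{\tau/4}$ has $\EX X_{a,b}\ge s\tau/4>t^2$, and
then \eqref{eq:event} gives
\[
 0<X_{a,b}<4\,\EX X_{a,b}.
\]
By the left inequality, every pair that passes the test is drawn, and hence
emitted. This proves recall. By the right inequality, precision and
\eqref{eq:mean}, there are at most $4sP(H_{\tau/4})+4N$ emissions, counting
repetitions.

\medskip
\textbf{Costs:} The norms, sketches and tables take $O(\ell N)$ operations. By
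\eqref{eq:mean} for the set of all pairs, there are at most $s\|P\|_1+N$
iterations, each of cost $O(1)$. So the computation is $O(s\|P\|_1+\ell N)$.
Collecting the columns, rows, norms and sketches takes $O(N+\ell(m+n))$
communication, and the emissions add $O(sP(H_{\tau/4})+N)$. Substituting the
values of $s$ and $\ell$ gives the stated bounds.
\end{proof}

\section{Implementing WHIMP}\label{sec:implement}

The proof is complete. We close with two remarks on how the statement responds
to choices made in an implementation.

\textbf{The filtering value:} It is remarked in~\cite{SSG} that the factor $4$
can be lowered to $1+\delta$. For $0<\delta\le1$, take $c\ge4000/\delta^2$ and
$\sigma=(1-\delta/4)\tau$. The error in \eqref{eq:est} is then at most
$\delta\tau/4$. Every pair in $H_\tau$ still passes, and a pair that passes has
$P_{a,b}\ge(1-\delta/2)\tau\ge\tau/(1+\delta)$. The rest of the proof applies
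with $H_{\tau/(1+\delta)}$ in place of $H_{\tau/4}$.

\textbf{The cost of a sketch:} Our counts of iterations and emissions do not
depend on the cost model. If delivering or comparing sketches costs
$\kappa\ge1$, they give computation and communication
\[
 O\bigl(\kappa s\|P\|_1+(\kappa+\ell)N\bigr)
 \qquad\text{and}\qquad
 O\bigl(sP(H_{\tau/4})+\kappa N+\ell(m+n)\bigr).
\]
Packing sketches into words of $\Theta(\log n)$ bits gives
$\kappa=O(\tau^{-2})$, which is a constant for any fixed threshold.

For the algorithm as written, the bounds stated in~\cite{SSG} can hold uniformly
in $\tau$ only if both operations cost $O(1)$. To see this, let $A=B$ be the
$d\times n$ matrix with all entries $d^{-1/2}$, so that $P$ is all ones. If
$d=1$ and $n\ge1/\tau$, the stated computation bound is $O(sn^2)$, and there are
at least $sn^2$ comparisons. If $d\ge n\ell$, the stated communication bound is
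$O(dn)$, and there are $2dn$ deliveries. So the convention of
\S\ref{sec:prelims} is needed by the original statement itself, whichever proof
is used.

\end{document}
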